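# Superlinear Solution of Subanalytic Generalized Equations and Minimization Problems without Regularity or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one deterministic algorithm, using only approximate function values, converges to a global minimizer of every continuous subanalytic function on $\mathbb R^n$ that attains its infimum, and reaches accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations. It follows that every solvable generalized equation with subanalytic data over a closed convex set can be solved at this rate from values of its projection residual, with no nonsingularity or monotonicity assumption. We prove the same rate for every solvable problem expressible by a formula of first order logic in continuous subanalytic functions on a cube. The bounds are asymptotic, with constants depending on the problem and on the evaluation errors. For deterministic algorithms, the order $\log\log(1/\varepsilon)$ is optimal, and subanalyticity cannot be replaced by infinite differentiability.

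**Keywords:** Superlinear Convergence, Subanalytic Functions, Generalized Equations, Moreau-Yosida Regularization

## 1 Introduction

This paper concerns the number of function evaluations needed to solve a generalized equation, or to evaluate a Moreau-Yosida regularization, to high accuracy. We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, $\|\cdot\|$ for the maximum norm, and $I:=[-1,1]$. Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, let $G:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $K\subseteq\mathbb R^m$ be closed and convex, with normal cone $N_K$ and Euclidean projector $\Pi_K$. The solutions of the generalized equation

$$F(x)+JG(x)^*\lambda=0,\qquad \lambda\in N_K(G(x))\tag{1.1}$$

are the zeros of the residual

$$H(x,\lambda):=\begin{bmatrix}F(x)+JG(x)^*\lambda\\ G(x)-\Pi_K[G(x)+\lambda]\end{bmatrix}.\tag{1.2}$$

The Moreau-Yosida regularization of a function $f$, with parameter $\mu>0$, is

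$$\hat f_\mu(u):=\min_x\Big\{f(x)+\frac{\mu}{2}\langle u-x,u-x\rangle\Big\}.\tag{1.3}$$

Meng, Sun, and Zhao [15] gave sufficient conditions for the solutions of a parameterized form of (1.1), and of (1.3) with $f$ convex, to be semismooth. Such results matter because of the superlinear convergence of Newton's method [11, 21] and its use in nonsmooth minimization [6]. For locally Lipschitz subanalytic mappings, semismoothness is automatic by a theorem of Bolte, Daniilidis, and Lewis [1].

Two difficulties remain. Newton's method also needs a nonsingularity condition, which [15] derives from constraint nondegeneracy and a second order condition. Moreover, each evaluation of (1.3) is itself a nonsmooth minimization, so that a fast outer iteration need not be fast in terms of evaluations of $f$.

Both difficulties have been overcome under structural assumptions. For polynomial systems, deflation restores quadratic convergence at singular solutions [10, 13]. The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [16] is superlinear in its serious steps. Lewis and Wylie [12] obtain local quadratic convergence for maxima of smooth functions, using Hessians and strong second order conditions. Gebken and Ulbrich [8] use higher order cutting plane models and a growth condition. Charisopoulos and Davis [3] prove a local bound of $O(\log\log(1/\varepsilon))$ subgradient evaluations for sharp, suitably semismooth functions with known optimal value. For generic semialgebraic functions, Davis and Jiang [4] obtain a nearly linear local rate from subgradients.

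We show that, for subanalytic data, the rate of Newton's method can be reached without any of these assumptions. A *global* minimizer of a continuous subanalytic function, if one exists, can be computed to accuracy $\varepsilon$ from $O(\log\log(1/\varepsilon))$ function values, each correct to $O(\log(1/\varepsilon))$ digits. The function need not be convex or Lipschitz continuous, and its minimizers need not be isolated. The algorithm is given no derivative, starting point, or optimal value. The class contains all real analytic functions, all continuous semialgebraic functions, and their compositions.

The result describes the asymptotic behavior on each fixed problem. Its constants are not controlled, and the algorithm is not proposed for practical use. It therefore does not conflict with the worst case lower bounds for global optimization [18].

The main difficulty appears already in
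$$f(x_1,x_2)=\max\{|x_2-\phi(x_1)|,\ (x_1-c)^{100}\},$$
where the number $c$ and the analytic function $\phi$ are unknown. The values of $f$ depend on $c$ only inside a very thin curved cusp. We minimize over one variable at a time. A quadratically convergent procedure for the inner problem has a basin of attraction that may collapse as the outer variable approaches its optimum. However, the radius of this basin is itself a subanalytic function, so it collapses no faster than a power. Finitely many Puiseux coefficients therefore suffice to predict a point in the basin. We add these coefficients to the unknowns and show that the enlarged vector can again be improved quadratically.

Section 2 carries out this construction. Section 3 turns it into a global algorithm and applies it to (1.1) and (1.3). Section 4 extends the result to all solvable problems given by a formula in continuous subanalytic data on a cube. Section 5 contains lower bounds, and Section 6 concludes.

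## 2 Correctors for Subanalytic Functions

We call a set *definable* if it is globally subanalytic. A mapping is definable (subanalytic) if its graph is. The following facts can be found in [5]. Semialgebraic sets and bounded subanalytic sets are definable. A set described in terms of definable sets by finitely many Boolean operations and quantifiers over $\mathbb R$ is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. In particular, a continuous mapping on $\mathbb R^n$ is subanalytic if and only if its restriction to every cube is definable.

We need the preparation theorem of Parusiński [19] and Lion and Rolin [14].

**Theorem 2.1.** *Let $h:\mathbb R^d\times\mathbb R\to\mathbb R$ be definable. There is a finite partition of $\mathbb R^d\times\mathbb R$ into definable sets $C$, each of which either is the graph of a function of $u\in\mathbb R^d$ or has open intervals as its nonempty fibers, such that on each set of the second kind*

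$$h(u,s)=A(u)\,|s-\zeta(u)|^{r}\,U(\psi(u,s)),\tag{2.1}$$

*where*
$$\psi(u,s)=\big(\phi(u),\ b_1(u)|s-\zeta(u)|^{1/p},\ b_2(u)|s-\zeta(u)|^{-1/p}\big).$$
*Here $r$ is rational, $p$ is a positive integer, the functions $A,\zeta,b_1,b_2$ and the mapping $\phi$ are definable, $s\ne\zeta(u)$ on $C$, the set $\psi(C)$ is bounded, and $U$ is analytic and positive on a neighborhood of its closure.*

The *order* of a nonzero Laurent series is the smallest index of a nonzero coefficient.

**Lemma 2.1.** *Let $h:I^d\times(0,1]\to\mathbb R$ be definable.*

*(i) There are positive integers $q,\nu_0$ and definable functions $c_j$ such that, for every $u\in I^d$,*
$$h(u,z^q)=\sum_{j\ge-\nu_0}c_j(u)z^j\quad\text{for all sufficiently small }z>0,$$
*and this convergent series is either zero or of order at most $\nu_0$.*

*(ii) If $h\ge0$, there is a positive integer $N$ such that*

$$\#\{j\ge0\mid h(u,2^{-j-1})<2^{-N}h(u,2^{-j})\}\le N\qquad\forall\,u\in I^d.\tag{2.2}$$

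**Proof.** Extend $h$ by zero and apply Theorem 2.1.

(i) Fix $u$. For all small $s>0$, the point $(u,s)$ lies in one set $C$ of the second kind. We may assume $A(u)\neq0$. If $\zeta(u)\ne0$, then (2.1) is analytic and nonzero at $s=0$. If $\zeta(u)=0$, the boundedness of $\psi$ forces $b_2(u)=0$. Then (2.1) is $s^r$ times a nonvanishing analytic function of $s^{1/p}$. Only finitely many pairs $(r,p)$ occur, which gives $q$ and $\nu_0$. The coefficients are obtained by successive limits and so are definable.

(ii) Let $Z(u)$ consist of the endpoints of the fibers over $u$ and the numbers $\zeta(u)$. Its cardinality is bounded independently of $u$. Suppose that $t\in(0,1]$ and $[t/4,2t]\cap Z(u)=\emptyset$. Then $(u,t/2)$ and $(u,t)$ lie in the same set $C$, and
$$\frac13\le\frac{|t/2-\zeta(u)|}{|t-\zeta(u)|}\le\frac32 .$$
Since $U\circ\psi$ lies between two positive constants, $h(u,t/2)\ge c\,h(u,t)$ with $c>0$ independent of $u$ and $t$. Each point of $Z(u)$ belongs to at most four of the intervals $[2^{-j-2},2^{-j+1}]$. Hence (2.2) holds for large $N$. $\square$

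In (i), the same $q$ and $\nu_0$ can be used for finitely many functions. Applying (i) to a modulus of continuity shows that a continuous definable function on a cube is Hölder continuous.

For the rest of this section, let $f=(f_1,\dots,f_{n'})$ be continuous and subanalytic on $I^n$. We have access to $f$ only through an *oracle*. A *query* consists of an index $i$, a point $x$, and a tolerance $\eta>0$. The answer is an arbitrary number $w$ with $|w-f_i(x)|\le\eta$.

**Definition 2.1.** *A program with inputs $u\in\mathbb R^d$, $\theta\in\mathbb R^m$, and $\tau>0$ is a finite list of instructions. Each instruction creates a new variable, which is one of the following:*

*(i) a rational constant;*

*(ii) the sum, difference, product, or quotient of two earlier variables, where division by zero gives zero;*

*(iii) the answer to a query for a fixed component of $f$ at $\Pi_{I^n}(v)$ with tolerance $\tau^j$, where $j$ is a fixed positive integer and the coordinates of $v$ are earlier variables.*

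*The output $\theta^+\in\mathbb R^m$ consists of $m$ specified variables. A run is any assignment of values consistent with the instructions.*

The list of instructions does not depend on $f$, and there are only countably many programs. We allow $d=0$.

**Definition 2.2.** *Let $\Theta:I^d\to\mathbb R^m$ be definable and let $a$ be a positive integer. A program $P$ is a corrector of index $a$ for $\Theta$ at $u$ if there is $\rho\in(0,1]$ such that every run on inputs $(u,\theta,\tau)$ with $0<\tau<\rho$ satisfies*

$$\|\theta-\Theta(u)\|\le\tau^a\quad\Longrightarrow\quad\|\theta^+-\Theta(u)\|\le\tfrac12\tau^{2a}.\tag{2.3}$$

*We call $\Theta$ correctable if there are finitely many pairs $(P_l,a_l)$ such that, at each $u\in I^d$, some $P_l$ is a corrector of index $a_l$ for $\Theta$.*

The mapping $\Theta$ may be discontinuous and unbounded, and $\rho$ may depend on $u$. Running a corrector $j$ times, with the parameters $\tau,\tau^2,\tau^4,\dots$, gives a program that reduces the error from $\tau^a$ to $\tau^{2^ja}$. Replacing $\tau$ by $\tau^c$, for a positive integer $c$, turns a corrector of index $a$ into one of index $ca$.

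The next theorem is the main step. It has the role of an implicit function theorem, but involves no nonsingularity condition.

**Theorem 2.2.** *Let $\Theta:I^d\times I\to\mathbb R^m$ be correctable, with continuous first component $g$. Let $\bar y(u)$ be the smallest minimizer of $g(u,\cdot)$ on $I$. Put $e(u):=1$ if $\bar y(u)<1$, and $e(u):=-1$ otherwise. Then there is a correctable mapping on $I^d$ whose components include $\bar y(u)$ and*
$$\lim_{s\downarrow0}\Theta_i\big(u,\bar y(u)+e(u)s\big)$$
*for every bounded component $\Theta_i$ of $\Theta$.*

**Proof.** *Step 1: The new mapping.* Let $(P_l,a_l)$ be the pairs given by Definition 2.2. Let $\rho_l(u,y)$ be the largest $\rho\in[0,1]$ such that all runs of $P_l$ at $(u,y)$ with $0<\tau<\rho$ satisfy (2.3) with $a=a_l$. A run is a finite vector subject to definable conditions, so $\rho_l$ is definable. By assumption, $\max_l\rho_l>0$ everywhere.

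If $\bar y(u)$ is interior to $I$, put $e_\pm(u):=\pm1$. Otherwise put $e_+(u):=e_-(u):=e(u)$. Thus $e_+=e$ in all cases. Consider the components of $\Theta$, the functions $\rho_l$, and $g(u,y)-g(u,\bar y(u))$. Evaluate them at $y=\bar y(u)+e_\pm(u)s$, and extend them by zero where this point leaves $I$. Lemma 2.1(i) gives common integers $q,\nu_0$ for all the resulting functions of $(u,s)$. Set

$$\nu:=\nu_0+2q,\qquad J:=\nu\max_l a_l,\qquad D:=\nu+J,\qquad L:=J+5D.$$

For small $s>0$ we have

$$h_\pm(s):=\Theta\big(u,\bar y(u)+e_\pm(u)s\big)=\sum_{j\ge-\nu}c_j^\pm(u)s^{j/q},\tag{2.4}$$

where $c_j^\pm(u)=0$ for $j<-\nu_0$. Define

$$\Xi(u):=\Big(\bar y(u),\ (c_j^+(u))_{-\nu\le j\le J},\ (c_j^-(u))_{-\nu\le j\le J}\Big).$$

This mapping is definable, and the limits in the theorem are components of $c_0^+$. We shall construct correctors of index $2D$ for $\Xi$.

Fix $u$ and omit it from the notation. Let the input $(\hat y,\hat c)$ be within $\tau^{2D}$ of $\Xi(u)$. Below, $\tau$ is sufficiently small. This threshold and the constants in $O(\cdot)$ may depend on $u$, but not on the input or on the answers of the oracle.

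On each side $\pm$, some $\rho_l$ is positive at $\bar y+e_\pm s$ for all small $s>0$, because the $\rho_l$ are definable and finite in number. Call its index $l_\pm$. By the choice of $\nu_0$, there is $c>0$ such that

$$\rho_{l_\pm}(u,\bar y+e_\pm s)\ge c\,s^{\nu_0/q}\quad\text{for all small }s>0.\tag{2.5}$$

*Step 2: Fitting the expansion about a given center.* Let $y$ satisfy $|y-\bar y|\le\tau^{2D}$. We treat each side separately and omit the sign $\pm$. Put $\delta:=e(y-\bar y)$ and

$$s_i:=(i\tau)^q,\qquad y_i:=y+es_i=\bar y+e(s_i+\delta),\qquad i=1,\dots,L+\nu+1.$$

Since $2D>q$, the numbers $s_i+\delta$ are positive and comparable to $\tau^q$. For $s$ comparable to $\tau^q$, termwise differentiation of (2.4) gives $h'(s),h''(s)=O(\tau^{-\nu})$. Hence

$$\sum_{j=-\nu}^{J}\hat c_j(i\tau)^j-\Theta(u,y_i)=O(\tau^{2D-\nu})+O(\tau^{J+1})=O(\tau^{J+1}).$$

The norm of this difference is therefore at most $(\tau^\nu)^{a_l}$. Also, (2.5) and $\nu>\nu_0$ give $\tau^\nu<\rho_l(u,y_i)$. We can thus start $P_l$ at $(u,y_i)$ from the displayed sum, with parameter $\tau^\nu$. A number of repetitions depending only on $L$ yields vectors $w_i$ with
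$$\|w_i-\Theta(u,y_i)\|\le\tau^{L+1}.$$

By Taylor's formula for $h(s_i+\delta)$ and (2.4),

$$w_i=\sum_{j=-\nu}^{L}\Big(c_j+\delta\,\frac{j+q}{q}\,c_{j+q}\Big)(i\tau)^j+O\big(\delta^2\tau^{-\nu}+\tau^{L+1}\big).$$

Now solve the interpolation equations
$$\sum_{j=-\nu}^{L}\tilde c_j(i\tau)^j=w_i,\qquad i=1,\dots,L+\nu+1.$$
In the unknowns $\tau^j\tilde c_j$, their matrix $(i^j)$ is a fixed rational Vandermonde matrix with rescaled rows, and is invertible. Consequently,

$$\tilde c_j=c_j+\delta\,\frac{j+q}{q}\,c_{j+q}+O\big(\delta^2\tau^{-D}+\tau^{5D}\big),\qquad-\nu\le j\le J.\tag{2.6}$$

*Step 3: Improving the center.* Denote the first components of $c_j^\pm,\hat c_j^\pm,\tilde c_j^\pm$ by $\gamma_j^\pm,\hat\gamma_j^\pm,\tilde\gamma_j^\pm$. Since $g$ is continuous, each of the two series

$$g(u,\bar y+e_\pm z^q)-g(u,\bar y)\tag{2.7}$$

is either zero or of order between $1$ and $\nu_0$. We distinguish three cases.

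(a) The point $\bar y$ is an endpoint of $I$. Let $y^+$ be this endpoint, which is a rational constant.

(b) The point $\bar y$ is interior, and one of the series (2.7) is nonzero of order $r\ne q$. On that side $\gamma_r\ne0$. Moreover $\gamma_{r-q}=0$, because $r-q<r$ and $r-q\ne0$. By (2.6),
$$\tilde\gamma_{r-q}=e(y-\bar y)\frac rq\gamma_r+O\big(\delta^2\tau^{-D}+\tau^{5D}\big).$$
Put
$$y^+:=y-e\,\frac{q\,\tilde\gamma_{r-q}}{r\,\hat\gamma_r}.$$

(c) The point $\bar y$ is interior, and each series (2.7) is zero or of order $q$. Since $\bar y$ is the smallest minimizer, $\gamma_q^->0$ and $\gamma_q^+\ge0$. As $\gamma_0^+=\gamma_0^-$, (2.6) gives
$$\tilde\gamma_0^+-\tilde\gamma_0^-=(y-\bar y)(\gamma_q^++\gamma_q^-)+O\big(\delta^2\tau^{-D}+\tau^{5D}\big).$$
Put
$$y^+:=y-\frac{\tilde\gamma_0^+-\tilde\gamma_0^-}{\hat\gamma_q^++\hat\gamma_q^-}.$$

All the indices used lie between $-\nu$ and $J$. In (b) and (c), the denominator differs by $O(\tau^{2D})$ from its exact value, which is nonzero. Thus, in every case,

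$$|y^+-\bar y|=O\big(|y-\bar y|\,\tau^{2D}+|y-\bar y|^2\tau^{-D}+\tau^{5D}\big).\tag{2.8}$$

*Step 4: The corrector.* Starting from $y=\hat y$, perform Steps 2 and 3 twice, keeping $\hat c$ unchanged. By (2.8), the error of the center becomes $O(\tau^{3D})$ and then $O(\tau^{5D})$. Perform Step 2 once more at the last center. Output this center and the coefficients $\tilde c_j^\pm$, $-\nu\le j\le J$. By (2.6), the output differs from $\Xi(u)$ by $O(\tau^{5D})$, which is at most $\frac12\tau^{4D}$ for small $\tau$.

These operations form a program, which is therefore a corrector of index $2D$ at $u$. The integers $q,\nu,J,D,L$ do not depend on $u$. The instructions depend only on $e_\pm$, on $l_\pm$, on the case in Step 3, and, in case (b), on the side and on $r\le\nu_0$. Hence finitely many programs serve all $u\in I^d$. $\square$

Fitting a Puiseux series to points on a path is the idea of the power series endgame of Morgan, Sommese, and Wampler [17]. In their setting, the path is defined by a given analytic homotopy and the final value of its parameter is known. In Theorem 2.2 this value is unknown. Furthermore, the conclusion has the same form as the hypothesis, so the theorem can be used within the classical nested scheme of global optimization [22].

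**Definition 2.3.** *Terms are the expressions, defining functions on cubes $I^d$, that are obtained from the components of $f$ and from polynomials with rational coefficients by finitely many of the following operations:*

*(i) taking the sum, product, maximum, or minimum of two terms;*

*(ii) composing with a polynomial mapping $I^{d'}\to I^d$ with rational coefficients;*

*(iii) minimizing or maximizing over one variable in $I$.*

Every term is continuous and definable.

**Theorem 2.3.** *Every term is a component of a correctable mapping. Moreover, for every term $T$ on $I^d\times I^p$, there is a correctable mapping on $I^d$ whose components include $\min_{v\in I^p}T(u,v)$ and the coordinates of a point $X(u)$ at which this minimum is attained.*

**Proof.** A program computes a polynomial in $u$ exactly, and one query with tolerance $\tau^3$ is a corrector of index one for a component of $f$. Operation (ii) preserves correctability, since the new argument is computed exactly.

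Let $T_1,T_2$ be components of correctable mappings $\Theta_1,\Theta_2$. Passing to a common index $a$, we see that $(\Theta_1,\Theta_2)$ is correctable. Running its corrector twice gives $T_1+T_2$ and $T_1T_2$ with error $O(\tau^{4a})$, so these may be appended as components. At each $u$, the maximum or minimum of $T_1$ and $T_2$ equals one of them. It may therefore be appended at the cost of doubling the list of programs. Minimization over one variable is covered by Theorem 2.2, because the limit of $g$ there is $\min_y g(u,y)$. Maximization follows by a change of sign. This proves the first assertion.

We prove the second by induction on $p$, the case $p=0$ being the first assertion. Write $v=(y,v')$. By the induction hypothesis, some correctable mapping on $I^d\times I$ contains $g(u,y):=\min_{v'}T(u,y,v')$ and a minimizer $X'(u,y)$. Both are bounded, and $g$ is continuous. Theorem 2.2 gives a correctable mapping containing $g(u,\bar y(u))$ and
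$$X(u):=\Big(\bar y(u),\ \lim_{s\downarrow0}X'\big(u,\bar y(u)+e(u)s\big)\Big).$$
By continuity, $T(u,X(u))=g(u,\bar y(u))=\min_vT(u,v)$. $\square$

## 3 Global Minimization, Generalized Equations, and the Moreau-Yosida Regularization

The algorithms below make an infinite sequence of queries and hold a current estimate of a solution. By halving the tolerance and rounding, we may assume that the answer to a query with tolerance $\eta$ has $O(1+|\log\eta|)$ binary digits after the point.

**Definition 3.1.** *An execution of an algorithm converges to $x^*$ at the Newton rate if there is a constant $C$ with the following property. For every sufficiently small $\varepsilon>0$, there is $N\le C\log\log(1/\varepsilon)$ such that*

*(i) all estimates held after the $N$th query are within $\varepsilon$ of $x^*$; and*

*(ii) the first $N$ queries have tolerances at least $\varepsilon^C$ and are made at rational points of bit length at most $C\log(1/\varepsilon)$.*

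In particular, for some $\kappa>1$ and all large $N$, the error after $N$ queries is at most $\exp(-\kappa^N)$. The constant $C$ and the threshold for $\varepsilon$ may depend on the function and on the answers of the oracle.

Let $f:\mathbb R^n\to\mathbb R$ be given by an oracle. Theorem 2.3 does not say which program to use or where to start it. We try the possibilities in turn, and keep each until it is refuted. This is Gold's principle of identification by enumeration [9].

A *trial* is a tuple $(R,P,a,k_0,\theta)$, where $R,a,k_0$ are positive integers, $P$ is a program with $d=0$ and $m\ge n$, and $\theta\in\mathbb Q^m$. Fix an effective enumeration of all trials. Let $z^1,z^2,\dots$ list $\mathbb Q^n$ in order of increasing bit length, and put $\tau_k:=2^{-2^k}$.

**Algorithm 3.1.**

*Step 0.* Take the next trial. Set $k:=k_0$ and $\theta^k:=\theta$.

*Step 1.* Take $x^k:=R(\theta_1^k,\dots,\theta_n^k)$ as the current estimate.

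*Step 2.* Run $P$ on $(\theta^k,\tau_k)$, using the function $x\mapsto f(Rx)$ on $I^n$. Round each coordinate of the output to a nearest multiple of $\tau_k^{2a}$, and call the result $\theta^{k+1}$.

*Step 3.* If $\|\theta^{k+1}-\theta^k\|>2\tau_k^a$, go to Step 0.

*Step 4.* Query $f$ at $x^k$ and $z^k$ with tolerance $1/k$, obtaining $w$ and $w'$. If $w>w'+3/k$, go to Step 0.

*Step 5.* Increase $k$ by one and go to Step 1.

**Theorem 3.1.** *Suppose that $f:\mathbb R^n\to\mathbb R$ is continuous and subanalytic and attains its infimum. Then every execution of Algorithm 3.1 converges at the Newton rate to a global minimizer of $f$.*

**Proof.** We first exhibit a trial that cannot be rejected. Choose $R$ such that $RI^n$ contains a global minimizer. Apply Theorem 2.3 to $f(R\,\cdot)$ with $d=0$. After reordering components, we obtain a vector $\Theta\in\mathbb R^m$ such that $\bar x:=R(\Theta_1,\dots,\Theta_n)$ is a global minimizer. We also obtain a corrector $P$ for $\Theta$, with index $a$ and radius $\rho$.

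Since $f$ is Hölder continuous near $\bar x$, we can choose $k_0$ such that $\tau_{k_0}<\rho$ and

$$f(x)\le\min f+1/k\qquad\text{whenever }k\ge k_0\text{ and }\|x-\bar x\|\le R\tau_k.\tag{3.1}$$

Choose $\theta\in\mathbb Q^m$ with $\|\theta-\Theta\|\le\tau_{k_0}^a$. In this trial, $\|\theta^k-\Theta\|\le\tau_k^a$ implies
$$\|\theta^{k+1}-\Theta\|\le\tfrac12\tau_k^{2a}+\tfrac12\tau_k^{2a}=\tau_{k+1}^a.$$
The bound therefore holds for all $k\ge k_0$, and Step 3 never rejects. By (3.1), $w\le\min f+2/k\le w'+3/k$, so Step 4 never rejects either.

It follows that the algorithm rejects only finitely many trials, and then stays forever in one trial, possibly different from the one above. Let the notation now refer to this last trial. By Step 3, the sequence $\theta^k$ converges, and the limit $x^*$ of $x^k$ satisfies

$$\|x^k-x^*\|\le2R\sum_{i\ge k}\tau_i^a\le4R\tau_k.\tag{3.2}$$

By Step 4, $f(x^k)\le f(z^k)+5/k$. Every $z\in\mathbb R^n$ is the limit of a subsequence of $\{z^k\}$, so $f(x^*)\le f(z)$. Thus $x^*$ is a global minimizer.

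Each pass through Steps 1–5 of the last trial uses a fixed number of queries. In pass $k$, the tolerances are bounded below by a fixed power of $\tau_k$. For $k>k_0$, the coordinates of $\theta^k$ are bounded multiples of $\tau_k^a$, and hence have bit length $O(2^k)$. Since $P$ has a fixed number of instructions and $f$ is bounded on $RI^n$, all query points of this pass have bit length $O(2^k)$. Finally, the least $k$ with $4R\tau_k\le\varepsilon$ satisfies $2^k=O(\log(1/\varepsilon))$. Together with (3.2), this gives both parts of Definition 3.1. $\square$

After finitely many restarts, Algorithm 3.1 is a fixed iteration with R-quadratic convergence and a fixed number of arithmetic operations per pass. It cannot recognize its last restart. No algorithm for this class can have a valid stopping rule, because finitely many queries cannot exclude a narrow piecewise linear dip in $f$.

**Corollary 3.1.** *There is a deterministic algorithm that, given an oracle for a continuous subanalytic mapping on a Euclidean space that has a zero, converges at the Newton rate to a zero. In particular, if $F$, $G$, and $K$ in (1.1) are subanalytic and (1.1) has a solution, then a solution can be computed at the Newton rate from values of the residual (1.2).*

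**Proof.** Apply Theorem 3.1 to the maximum norm of the mapping. For the second statement, $JG$ is definable on every cube. So is $\Pi_K$, since on a bounded set it coincides with the projector onto the intersection of $K$ with a large cube. Hence $H$ is continuous and subanalytic. $\square$

**Corollary 3.2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and subanalytic, and let $u$ and $\mu>0$ be given. Suppose that the minimum in (1.3) is attained, as it is when $f$ is convex or bounded below. Then a minimizer in (1.3) can be computed at the Newton rate from values of $f$.*

**Proof.** The objective function in (1.3) satisfies the hypotheses of Theorem 3.1. $\square$

Corollary 3.1 uses none of the cone reducibility, nondegeneracy, and second order conditions in [15, Section 3], and it allows nonisolated solutions. It makes no assertion about semismooth dependence on parameters, which may fail in this generality.

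## 4 Problems Given by Formulas

Many problems involve more than one minimization, or involve derivatives and normal cones that the oracle does not provide. We now treat all such problems together.

Let $f=(f_1,\dots,f_{n'})$ again be given on $I^n$. A *formula* $\varphi(x)$ is built from

- polynomial inequalities with rational coefficients, and
- relations of the form "$y\in I^n$ and $w=f_i(y)$",

by finitely many Boolean operations and quantifiers over $\mathbb R$. Here $x$ is the vector of free variables, and a *solution* is a point at which $\varphi$ is true. Real parameters can be included as constant components of $f$.

**Theorem 4.1.** *For every formula $\varphi$ there is a deterministic algorithm with the following property. If $f$ is continuous and subanalytic on $I^n$ and $\varphi$ has a solution, then every execution converges at the Newton rate to a solution.*

We first reduce to bounded variables. Replace each real variable by a quotient $v/v'$, with $v,v'\in I$ and $v'>0$, and clear denominators. A relation $w=f_i(y)$ with $w=v_0/v_0'$ and $y_j=v_j/v_j'$ becomes
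$$\exists\,z\in I^n:\quad v_0=v_0'f_i(z),\qquad v_j=v_j'z_j\quad(j=1,\dots,n).$$
A quotient is Lipschitz continuous near a point with positive denominator, so the Newton rate passes back to the original variables. We may therefore assume that all variables range over $I$, and that $\varphi$ is built from inequalities $T\le0$, with $T$ a term, by "and", "not", and "there exists".

**Definition 4.1.** *A term $W(x,t)$ represents $\varphi(x)$ if, for each $x$ and all sufficiently small $t>0$ (depending on $x$), we have $W(x,t)>0$ when $\varphi(x)$ is true and $W(x,t)<0$ when $\varphi(x)$ is false.*

Number the quantifiers of $\varphi$ from $1$ to $r$, inner ones first. Given positive integers $N_1,\dots,N_r$, assign a term to each subformula as follows. To $T(x)\le0$ assign $t-T(x)$. To a negation assign the negative of the corresponding term, and to a conjunction the minimum of the two terms. If the $i$th quantifier occurs as $\exists y\,\varphi'(x,y)$, and $W'$ is assigned to $\varphi'$, put

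$$h_i(x,t):=\min_{y\in I}\ \max_{\sigma\in I}\ \max\{-W'(x,y,t\sigma^2),\,0\}.\tag{4.1}$$

Then assign to $\exists y\,\varphi'(x,y)$ the term

$$t^{N_i+1}-h_i(x,t).\tag{4.2}$$

Let $W$ be the term assigned to $\varphi$.

**Lemma 4.1.** *(i) The integers $N_1,\dots,N_r$ can be chosen so that each $h_i$ satisfies (2.2) with $N=N_i$.*

*(ii) For every such choice, $W$ represents $\varphi$.*

**Proof.** (i) The function $h_i$ is nonnegative and definable, and depends only on $N_1,\dots,N_{i-1}$. Choose the $N_i$ successively by Lemma 2.1(ii).

(ii) We use induction on subformulas. Only the quantifier requires an argument. Suppose that $W'$ represents $\varphi'$, and fix $x$.

If $\varphi'(x,y)$ is true for some $y$, then $W'(x,y,\cdot)\ge0$ on an interval $[0,t_0]$ with $t_0>0$. Hence $h_i(x,t)=0$ on this interval, and (4.2) is positive for $0<t\le t_0$.

Suppose that $\varphi'(x,y)$ is false for all $y$. For each $t>0$, the maximum over $\sigma$ in (4.1) is a positive continuous function of $y\in I$. Thus $h_i(x,t)>0$. By (2.2),
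$$h_i(x,2^{-j-1})\ge2^{-N_i}h_i(x,2^{-j})$$
for all large $j$. Since $h_i(x,\cdot)$ is nondecreasing on $[0,1]$, there is $c>0$ with $h_i(x,t)\ge c\,t^{N_i}$ for all small $t>0$. Hence (4.2) is negative for all small $t>0$. $\square$

Uniform power bounds are used in a related way in Gabrielov's proof of the theorem of the complement [7]. The advantage of condition (2.2) here is that its failure can be detected from approximate values of $f$.

**Proof of Theorem 4.1.** Let $x\in I^d$ be the free variables. For integers $N_1,\dots,N_r$ and a rational number $s\in(0,1]$, define the term

$$E(x):=\max_{\sigma\in I}\ \max\{-W(x,s\sigma^2),\,0\}.$$

If $W$ represents $\varphi$, then every zero of $E$ is a solution of $\varphi$. Conversely, any given solution is then a zero of $E$ for small enough $s$.

For a term $T$ and an integer $\ell\ge2$, define an approximation $T^{[\ell]}$ by replacing each minimum or maximum over $I$ by one over the grid $\{j/\ell\mid -\ell\le j\le\ell\}$, and each value of $f$ by an answer with tolerance $1/\ell$. One value of $T^{[\ell]}$ costs $\ell^{O(1)}$ queries. All subterms of $T$ are Hölder continuous. Induction on the construction of $T$ therefore gives $\alpha>0$ such that

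$$|T^{[\ell]}(x)-T(x)|=O(\ell^{-\alpha}),\tag{4.3}$$

uniformly in $x$ and in the answers.

We modify Algorithm 3.1. A trial is now a tuple $(N_1,\dots,N_r,s,P,a,k_0,\theta)$ with $m\ge d$. We take $R=1$ and $x^k:=\Pi_{I^d}(\theta_1^k,\dots,\theta_d^k)$. Step 4 is performed only when $k=2^\ell$ with $\ell\ge2$. It rejects the trial in either of the following cases:

(a) $E^{[\ell]}(x^k)>1/\log\ell$;

(b) for some $i$ and some grid point $v$, more than $N_i$ indices $j\in\{0,\dots,\ell\}$ satisfy
$$2^{-N_i}h_i^{[\ell]}(v,2^{-j})-h_i^{[\ell]}(v,2^{-j-1})>1/\log\ell.$$

Some trial cannot be rejected. Indeed, choose the $N_i$ by Lemma 4.1(i), and choose $s$ so that $E$ has a zero. Theorem 2.3 gives a vector $\Theta$, whose first $d$ coordinates form a zero of $E$, and a corrector $P$ of some index $a$ for it. Take $k_0$ large and $\theta$ rational with $\|\theta-\Theta\|\le\tau_{k_0}^a$. As in the proof of Theorem 3.1, $\|\theta^k-\Theta\|\le\tau_k^a$ for all $k\geq k_0$, and Step 3 never rejects. Both $E(x^k)$ and the errors (4.3) are $o(1/\log\ell)$, with bounds independent of $k_0$. In view of (2.2), neither (a) nor (b) occurs if $k_0$ is large enough.

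The algorithm therefore stays forever in some trial. By Step 3, $\|x^k-x^*\|\le4\tau_k$ for some $x^*$. Since (a) never occurs, (4.3) gives $E(x^*)=0$.

Suppose that (2.2) fails in this trial for some $h_i$ and $N_i$. Then $N_i+1$ strict inequalities hold at some point. By continuity, they hold with a fixed positive margin in a neighborhood of that point. By (4.3), case (b) occurs for all large $\ell$, which is a contradiction. Hence $W$ represents $\varphi$ by Lemma 4.1(ii), and $x^*$ is a solution.

Up to pass $k$ of the last trial, Step 2 uses $O(k)$ queries and Step 4 uses $(\log k)^{O(1)}$ queries. The bounds on tolerances and bit lengths follow as in Theorem 3.1. $\square$

**Corollary 4.1.** *Suppose that the functions below are continuous and subanalytic on a cube, and that the unknowns are restricted to this cube. For each of the following problems, if a solution exists, then one can be computed at the Newton rate from function values alone:*

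*(i) global minimization of $f(x)$ subject to $c(x)\le0$, with no constraint qualification;*

*(ii) the generalized equation $0\in F(x)+\partial g(x)$ in the interior of the cube, where $g$ is Lipschitz continuous and $\partial g$ is Clarke's generalized gradient;*

*(iii) global minimization of $f(x,y)$ subject to $y\in\operatorname{argmin}\{g(x,y')\mid c(x,y')\le0\}$.*

**Proof.** Each solution set is described by a formula. In (ii), gradients and their limits are expressed by quantifiers, and the convex hull by Carathéodory's theorem. $\square$

Taking $c(x)=\operatorname{dist}(G(x),K)$ in (i) covers the constraint $G(x)\in K$, even when no multiplier $\lambda$ exists.

## 5 Lower Bounds

In this section $n=1$. We consider arbitrary deterministic algorithms that receive the exact values of $f$ and $f'$ at points $x_1,x_2,\dots$ of their choice. At the cost of doubling the number of queries, we may assume that their estimates occur among these points.

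The first proposition shows that the order $\log\log(1/\varepsilon)$ cannot be improved. Its proof adapts the perturbation argument of Brent, Winograd, and Wolfe [2].

**Proposition 5.1.** *There is $\vartheta\in(0,1)$ with the following property. For every deterministic algorithm, there is a continuously differentiable, strongly convex, subanalytic function on $\mathbb R$ whose minimizer $x^*$ satisfies $|x_k-x^*|\ge\vartheta^{4^k}$ for all $k\ge1$.*

**Proof.** Put $d_k:=\vartheta^{4^k}$, with $\vartheta$ so small that
$$\sum_{j>k}2d_j\le d_k\quad(k\ge1),\qquad\sum_{k\ge1}100\cdot9^kd_k^{1/3}\le\frac12 .$$
Start with $f_0(x):=x^2$ and $m_0:=0$. Suppose that $f_{k-1}$ has minimizer $m_{k-1}$ and that $1\le f_{k-1}''\le3$ on $(-1,1)$. Let $x_1,\dots,x_k$ be the first $k$ queries on $f_{k-1}$. Choose $m_k=m_{k-1}\pm2d_k$ with $|m_k-x_k|\ge2d_k$. Then $|m_k|\le1/2$, and $|m_k-x_i|\ge d_i$ for $i\le k$. Define

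$$Q_k(x):=(1-x^2)^2\prod_{i<k,\ x_i\in I}(x-x_i)^2,\qquad p_k(x):=-f_{k-1}'(m_k)(x-m_k)\frac{Q_k(x)}{Q_k(m_k)}.$$

Let $f_k:=f_{k-1}+p_k$ on $I$, and $f_k(x):=x^2$ elsewhere. Then $f_k'(m_k)=0$, and the answers at $x_1,\dots,x_{k-1}$ are unchanged.

We have $|f_{k-1}'(m_k)|\le6d_k$ and
$$Q_k(m_k)\ge\tfrac12\prod_{i<k}d_i^2\ge\tfrac12d_k^{2/3}.$$
On the complex disc $|x|\le2$, we have $|Q_k|\le25\cdot9^{k-1}$ and therefore $|p_k|\le100\cdot9^kd_k^{1/3}$. Cauchy's estimate for $\sum_{i\le k}p_i$ gives $1\le f_k''\le3$ on $(-1,1)$, so the construction continues.

The series $\sum p_k$ is analytic for $|x|<2$, and it vanishes together with its derivative at $\pm1$. Hence $f:=\lim f_k$ is continuously differentiable, strongly convex, and subanalytic. Its minimizer is $x^*=\lim m_k$. It produces the queries $x_1,x_2,\dots$, and $|x_k-x^*|\ge d_k$. $\square$

Subanalyticity cannot be replaced in Theorem 3.1 by smoothness of any order, and hence not by strong semismoothness. The following nested bump argument is of a kind familiar from the asymptotic setting of information-based complexity [20].

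**Proposition 5.2.** *Let $\epsilon_N>0$ satisfy $N^j\epsilon_N\to0$ for every $j$. For every deterministic algorithm, there is a compactly supported $C^\infty$ function $f$ on $\mathbb R$ such that*
$$\min_{i\le N}f(x_i)-\min f\ge\epsilon_N\quad\text{for infinitely many }N.$$

**Proof.** Fix a $C^\infty$ function $\chi$ with support in $(-1,1)$, such that $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Put $f_0:=0$, $I_0:=I$, and $N_0:=0$.

Suppose that $f_{j-1}$ equals its minimum on an interval $I_{j-1}$ of length $\lambda>0$. The first $N$ queries on $f_{j-1}$ miss some interval $(c-r,c+r)\subseteq I_{j-1}$ with $r=\lambda/(2N+2)$. Put
$$f_j(x):=f_{j-1}(x)-\epsilon_N\,\chi\big((x-c)/r\big),\qquad I_j:=[c-r/2,\,c+r/2].$$
Choose $N=N_j>N_{j-1}$ so large that the $C^j$ norm of $f_j-f_{j-1}$ is at most $2^{-j}$.

The limit $f$ is $C^\infty$ and coincides with $f_{j-1}$ near the first $N_j$ query points. At those points,
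$$f\ge\min f_{j-1}=\min f_j+\epsilon_{N_j}\ge\min f+\epsilon_{N_j}.\qquad\square$$

The choice $\epsilon_N=e^{-\sqrt N}$ shows that even R-linear convergence cannot be guaranteed for all $C^\infty$ functions.

## 6 Conclusions

We have proved that a global minimizer of any continuous subanalytic function that attains its infimum can be computed from $O(\log\log(1/\varepsilon))$ approximate values, and that this order is optimal for deterministic algorithms. The same bound holds for solvable subanalytic generalized equations, for the Moreau-Yosida subproblem of a continuous subanalytic function when its minimum is attained, and for every solvable problem given by a formula in continuous subanalytic data on a cube. Within this class, nonsingularity and convexity are not needed for the rate of convergence, although they remain important for the constants and for verifying a solution.

Two questions are left open. The number of queries in our correctors is multiplied each time a variable is eliminated, and it would be useful to identify degenerate problems for which it can be kept polynomial in the dimension. Also, the proof relies on Puiseux expansions, so it does not cover data such as $x\log x$ at the origin or the exponential cone. We do not know the best attainable rate for such problems.
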